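# On the implicit programming approach without Lipschitz continuity: a subgradient method for continuous subanalytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze the clipped subgradient method with additive uniform noise and step sizes of order $k^{-\gamma}$, $0<\gamma\le 1/2$, on an arbitrary continuous subanalytic function. Almost surely, if the iterates are bounded, the function values converge and no cluster point admits a Lipschitz vector field of descent. Where the function is Lipschitz, this is Clarke stationarity. The gradient oracle may be false on a null set. For locally $\alpha$-Hölder functions the result holds up to $\gamma=1/(2-\alpha)$, and this bound is sharp for every rational $\alpha<1$. We apply it to mathematical programs with equilibrium constraints that have subanalytic data, a compact control set and a continuous single-valued solution map. From a feasible start, and with high probability for small steps, a fractional penalty then handles state constraints without any constraint qualification.

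**Keywords:** equilibrium constraints, implicit programming, Hölder continuity, subgradient method, Lipschitz stratification, exact penalization.

## 1. Introduction

Our starting point is the mathematical program with equilibrium constraints (MPEC)

$$
\text{minimize } f(x,y)\quad\text{subject to}\quad y\in S(x),\quad x\in\omega,\quad y\in\Xi, \tag{1}
$$

with control $x\in\mathbb R^n$, state $y\in\mathbb R^m$ and solution map $S$. The *implicit programming* (ImP) approach assumes that $S$ is single-valued and locally Lipschitz, and minimizes $\theta(x):=f(x,S(x))$ by a nonsmooth method, see Luo, Pang and Ralph (1996) and Outrata, Kočvara and Zowe (1998).

Outrata and Červinka (2009) added the state constraint through the penalty $d_\Xi\circ S$, which is exact under a calmness condition. They noted that their oracle can return false subgradients. In their Remark 1 they also asked for an analysis of the case where $S$ is only Hölder continuous, to which bundle methods do not directly apply.

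The obstacle is not specific to MPECs. The convergence theory of subgradient methods for tame functions, due to Davis, Drusvyatskiy, Kakade and Lee (2020) and Bolte and Pauwels (2021), needs local Lipschitz continuity. So does the theory of pseudosubgradients in Gfrerer, Kočvara and Outrata (2024). Burke, Lewis and Overton (2005) ran gradient sampling on non-Lipschitz problems, and Burke and Lin (2021) analyzed it for directionally Lipschitz functions. That class excludes a valley as simple as $x_1+|x_2|^{2/3}$.

Other works replace the objective by a family of more regular ones (Schechtman, 2024; Solla and Royset, 2026), or allow a Hölder solution map under conditions which make $\theta$ differentiable (Wu, Gong, Hao and Liu, 2026). We know of no convergence theorem for a subgradient method applied directly to a general continuous semialgebraic function.

Our aim is to prove such a theorem. The usual argument (Benaïm, Hofbauer and Sorin, 2005) shows that the interpolated iterates are asymptotically Lipschitz curves and passes to a differential inclusion. With unbounded gradients this breaks down, because the iterates can travel an unbounded distance per unit of time. We show instead that the curves are uniformly Hölder with an exponent *greater than one half*. This suffices to integrate Lipschitz vector fields along them in the sense of Young (1936). The fields come from the Lipschitz stratifications of Mostowski (1985) and Parusiński (1994), which Lai and Song (2025) used to study subgradient sequences of Lipschitz functions.

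Section 2 states the main result. Section 3 constructs the vector fields, and Section 4 proves convergence. Section 5 returns to (1).

We write $\mathbb B$ for the closed unit ball, $d_E$ for the distance to a set $E$ and $\bar\partial$ for the Clarke subdifferential. The letters $C,c$ denote positive constants which may change from line to line. We use the standard properties of globally subanalytic sets: cell decomposition, uniform finiteness, definable choice, Puiseux expansions and Łojasiewicz inequalities, see van den Dries and Miller (1996). In particular, a continuous subanalytic function on $\mathbb R^n$ is smooth on an open set of full measure, and on each ball it is Hölder with some exponent $\alpha\in(0,1]$.

## 2. The method and the stationarity concept

Let $\psi:\mathbb R^n\to\mathbb R$ be continuous and subanalytic.

**LEMMA 1** *If $\psi$ is $\alpha$-Hölder on a closed ball $K$, then the mean of $\|\nabla\psi\|$ over any ball of radius $\rho$ in $K$ is at most $C\rho^{\alpha-1}$. Moreover, $\nabla\psi$ is the distributional gradient of $\psi$.*

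*Proof.* On each coordinate line in $K$, the function $\psi$ is continuous and has a uniformly bounded number of monotone $C^1$ pieces. It is thus absolutely continuous there, with variation at most $C\rho^\alpha$ on a segment of length $2\rho$. Apply Fubini's theorem. ∎

A *descent field* of $\psi$ at $\hat x$ is a Lipschitz map $v$ from a neighborhood of $\hat x$ to $\mathbb R^n$ such that

$$
\langle\nabla\psi(x),v(x)\rangle\le-1\quad\text{for almost all } x \text{ near }\hat x .
$$

We call $\hat x$ *Lip-stationary* if there is no such field. The notion is in the spirit of the weak slope of Degiovanni and Marzocchi (1994).

**PROPOSITION 1** *Every local minimizer of $\psi$ is Lip-stationary. Every Lip-stationary point $\hat x$ satisfies*

$$
0\in\operatorname{cl\,conv}\nabla\psi(\hat x+\delta\mathbb B)\quad\text{for all }\delta>0. \tag{2}
$$

*If $\psi$ is Lipschitz near $\hat x$, then $\hat x$ is Lip-stationary if and only if $0\in\bar\partial\psi(\hat x)$.*

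*Proof.* Let $v$ be a descent field, and let $\psi_\delta(x)$ be the mean of $\psi$ over $x+\delta\mathbb B$. By Lemma 1, $\langle\nabla\psi_\delta,v\rangle\le-1+C\delta^\alpha$ near $\hat x$. Integrate along the solution of $\dot x=v(x)$, $x(0)=\hat x$, and let $\delta\to0$. We obtain $\psi(x(s))\le\psi(\hat x)-s$ for small $s>0$, so $\hat x$ is not a local minimizer.

If (2) fails, separation gives a constant descent field. In the Lipschitz case (2) means $0\in\bar\partial\psi(\hat x)$. Conversely, a descent field gives $\langle\zeta,v(\hat x)\rangle\le-1$ for all $\zeta\in\bar\partial\psi(\hat x)$, by Clarke (1983), Theorem 2.5.1. ∎

Condition (2) is what a test based on convex combinations of nearby gradients certifies. Without Lipschitz continuity it can be far too weak. The underlying phenomenon was observed by Burke, Lewis and Overton (2002).

**EXAMPLE 1** Let $S$ be given by $y^3=x_2-x_1^2$, and let $f=x_1+y^2$. Then $\theta(x)=x_1+|x_2-x_1^2|^{2/3}$. Near the parabola $x_2=x_1^2$ the gradients are $(1,0)+\mu(-2x_1,1)$, where $\mu$ takes all sufficiently large values of both signs. Their convex hull is $\mathbb R^2$, so (2) holds along the whole parabola. Yet $v(x)=-(1,2x_1)$ is a descent field at every point.

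Let $g:\mathbb R^n\to\mathbb R^n$ be a Borel map with $g=\nabla\psi$ almost everywhere. Its other values are arbitrary. Let $\xi_k$ be independent and uniformly distributed on $\sigma\mathbb B$, where $\sigma>0$. Given $x_0$ and $t_0\in(0,1]$, we study the iteration

$$
x_{k+1}=x_k-t_k\left(\frac{g(x_k)}{\max\{1,\|g(x_k)\|\}}+\xi_k\right),\qquad t_k=\frac{t_0}{(k+1)^{\gamma}}. \tag{3}
$$

Clipping followed by noise is a standard scheme, see Abadi et al. (2016). For the use of randomness to avoid false subgradients in the Lipschitz case, see Bianchi, Hachem and Schechtman (2022).

**THEOREM 1** *Let $\psi$ be continuous and subanalytic. Assume that $0<\gamma\le1/2$, or that $\psi$ is locally $\alpha$-Hölder and $0<\gamma\le1/(2-\alpha)$.*

*(a) Almost surely, if the sequence (3) is bounded, then $\psi(x_k)$ converges and every cluster point of $(x_k)$ is Lip-stationary.*

*(b) Fix $x_0$, a closed ball $K$ and $\delta>0$. The probability that there is a $k$ with $x_0,\dots,x_k\in K$ and $\psi(x_k)\ge\psi(x_0)+\delta$ tends to zero as $t_0\to0$.*

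By (b), if $\psi$ is coercive, the iterates are bounded with probability tending to one as $t_0\to0$. The next example shows that the bound on $\gamma$ is sharp. In particular, the classical steps of order $1/k$ fail.

**EXAMPLE 2** Let $\psi(u,w)=u+|w|^\alpha$ with a rational $\alpha\in(0,1)$. This function has no Lip-stationary points. Take $1/(2-\alpha)<\gamma\le1$, $\sigma\le1/2$, $x_0=0$ and a small $t_0$.

If $0<|w_k|\le2t_0$, the second component of the clipped gradient has the sign of $w_k$ and modulus at least $3/4$. Hence, almost surely,

$$
|w_{k+1}|\le\max\{|w_k|-t_k/4,\ 3t_k/2\}\quad\text{for all }k.
$$

Since $\sum t_k=\infty$ and $t_{k+1}/t_k\to1$, we get $|w_k|\le2t_k$ for large $k$. The gradient term then changes $u_k$ by $O(t_k^{2-\alpha})$, which is summable. The series $\sum t_k\xi_k$ converges almost surely because $\gamma>1/2$. Thus $x_k$ converges almost surely to a nonstationary point.

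## 3. Adapted vector fields

A *stratification* of a closed ball $B\subset\mathbb R^q$ is a chain of compact subanalytic sets $B=\Sigma^q\supset\dots\supset\Sigma^0\supset\Sigma^{-1}=\emptyset$ such that each $\Sigma^j\setminus\Sigma^{j-1}$ is empty or an analytic manifold of dimension $j$. The components of these manifolds are the *strata*. A vector field is *tangent* if each of its values is tangent to the stratum through the base point. Put $d_j:=d_{\Sigma^j}$, with $d_{-1}=\infty$. We rely on two published results.

* **Parusiński (1994).** Given finitely many compact subanalytic subsets of $B$, there is a stratification with $\Sigma^0\ne\emptyset$ in which each of them is a union of strata, and which has the following property. If $\Sigma^{j-1}\subset W\subset\Sigma^j$, every tangent $L$-Lipschitz field on $W$ extends to a tangent $CL$-Lipschitz field on $B$.
* **Kurdyka (1992).** A compact subanalytic set is a finite union of subanalytic *pieces* such that any two points $z,z'$ of one piece are joined in that piece by an arc of length at most $C\|z-z'\|$.

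A stratification as in the first result is called *Lipschitz*. Taking $W=\Sigma^{j-1}\cup\{z\}$ and the zero field on $\Sigma^{j-1}$, we obtain:

**(E)** If $z\in\Sigma^j\setminus\Sigma^{j-1}$ and $e$ is tangent to its stratum, there is a tangent field $V$ with $V(z)=e$ and Lipschitz constant $C\|e\|/d_{j-1}(z)$.

**LEMMA 2** *In a Lipschitz stratification, let $z,z'$ lie in one piece of $\Sigma^j$, with $z\notin\Sigma^{j-1}$. Then there is a tangent field $V$ with Lipschitz constant $C\|z'-z\|/d_{j-1}(z)$ such that*

$$
\|V(z)-(z'-z)\|\le C\|z'-z\|^2/d_{j-1}(z).
$$

*Proof.* For $j=0$ the pieces are points, and we take $V=0$. Otherwise, let $T$ be the tangent space at $z$, and apply (E) to the orthogonal projection of $z'-z$ onto $T$. The estimate is trivial if $\|z'-z\|\ge c\,d_{j-1}(z)$.

In the opposite case, with $c$ small, the joining arc stays at distance at least $d_{j-1}(z)/2$ from $\Sigma^{j-1}$. Apply (E) to a unit tangent vector of the arc. The resulting field has its value at $z$ in $T$, so this vector lies within $C\|z'-z\|/d_{j-1}(z)$ of $T$. Integrate along the arc. ∎

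Let $K\subset\mathbb R^n$ be a closed ball, and let $\Psi$ be a finite family of $\alpha$-Hölder subanalytic functions on $K$. We construct Lipschitz fields along which these functions have bounded derivatives.

*Step 1.* There are nonempty compact subanalytic sets $K=Y^n\supset\dots\supset Y^0$ with the following properties, where $Y^{-1}=\emptyset$. Each $Y^i\setminus Y^{i-1}$ is empty or a $C^2$ manifold of dimension $i$. Every $\psi\in\Psi$ is $C^2$ on it, and the gradient $\nabla_i\psi$ of this restriction satisfies

$$
\|\nabla_i\psi(y)\|\le C\,d_{Y^{i-1}}(y)^{\alpha-1}\quad(i\ge1),\qquad\nabla_0\psi=0. \tag{4}
$$

Indeed, given $Y^i$, choose $Y^{i-1}$ by cell decomposition so that each component of $Y^i\setminus Y^{i-1}$ is a graph of bounded slope over an open subset of a coordinate $i$-plane. Arrange also that the first and second partial derivatives of each $\psi$ in these coordinates do not change sign on a component.

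From $y$, follow the $l$-th coordinate curve in the direction in which $|\partial_l\psi|$ does not decrease. The curve stays in the component for a parameter length $c\,d_{Y^{i-1}}(y)$. The Hölder bound on the increment of $\psi$ gives (4).

*Step 2.* Let $\pi_i(x)$ be a subanalytic choice of a point of $Y^i$ nearest to $x$. Let $\Phi$ consist of the functions $\psi$ and $\psi-\psi\circ\pi_i$ and the components of $x-\pi_i(x)$, for all $\psi\in\Psi$ and all $i$.

These functions are bounded. They are $C^1$ outside a compact subanalytic set $Z\supset\operatorname{bd}K$ of dimension less than $n$. By the Łojasiewicz inequality, $\|\nabla\varphi\|\le Cd_Z^{-N}$ on $K\setminus Z$ for all $\varphi\in\Phi$ and some integer $N\ge1$. Hence $b:=d_Z^N$ and the products $\varphi b$ are Lipschitz on $K$, and

$$
\iota(x):=\big(x,\ b(x),\ (\varphi(x)b(x))_{\varphi\in\Phi}\big)\in\mathbb R^q
$$

is a bi-Lipschitz embedding. Its inverse is the projection $P$ onto the first $n$ coordinates.

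*Step 3.* Choose a closed ball $B\supset\iota(K)$ centered at the origin. Fix a Lipschitz stratification of $B$ in which $\iota(Z)$, the sets $\iota(Y^i)$ and the sections of $B$ by the coordinate hyperplanes are unions of strata.

Put $K^j:=\iota^{-1}(\Sigma^j)$ and $\Omega:=K\setminus K^{n-1}$. Then $K^n=K$, and $\Omega$ is open, has full measure in $K$ and does not meet $Z$. Since $P$ is bi-Lipschitz on $\iota(K)$, each nonempty $K^j\setminus K^{j-1}$ is a smooth manifold of dimension $j$. Every component of it lies in one of the sets $Y^i\setminus Y^{i-1}$, so each $\psi\in\Psi$ is $C^2$ on it.

Denote by $\operatorname{grad}\psi$ the gradient of this restriction. On $\Omega$ it equals $\nabla\psi$. By cell decomposition, $\psi$ takes only finitely many values on $\{\operatorname{grad}\psi=0\}$. We call them *critical values*.

A field $v$ on $K$ is *adapted with constant $L$* if $v=P\circ V\circ\iota$ for a tangent $L$-Lipschitz field $V$ on $B$. Such a field is $CL$-Lipschitz.

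**LEMMA 3** *Let $\psi\in\Psi$.*

*(i) Every vector $e$ tangent to $K^j\setminus K^{j-1}$ at $x$ is the value at $x$ of an adapted field with constant $C\|e\|/d_{j-1}(\iota(x))$.*

*(ii) If $v$ is adapted with constant $L$, then for all $x\in\Omega$ and $\rho>0$*

$$
|\langle\nabla\psi(x),v(x)\rangle|\le C\big(\rho^{\alpha-1}\|v(x)\|+L\rho^\alpha\big),\qquad|\langle\nabla\psi(x),v(x)\rangle|\le2L|\psi(x)|.
$$

*(iii) If $v$ is adapted, then $\langle\operatorname{grad}\psi,v\rangle$ is continuous on $K$.*

*Proof.* Statement (i) follows from (E).

Let $v=P\circ V\circ\iota$. The $l$-th component of $V$ vanishes on the hyperplane $z_l=0$, so $|V_l(z)|\le L|z_l|$. Near $x\in\Omega$ the map $\iota$ is smooth, and $V(\iota(x))=\nabla\iota(x)v(x)$. Therefore $|\langle\nabla b,v\rangle|\le Lb$ and $|\langle\nabla(\varphi b),v\rangle|\le L|\varphi|b$ on $\Omega$. Since $b>0$ there,

$$
|\langle\nabla\varphi,v\rangle|\le2L|\varphi|\quad\text{on }\Omega,\text{ for all }\varphi\in\Phi. \tag{5}
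$$

Estimates of this form go back to Mostowski and Parusiński. The second inequality in (ii) is a case of (5).

Let $x\in\Omega$ and $\delta_i:=d_{Y^i}(x)$, and suppose that $\pi_i(x)\notin Y^{i-1}$. Write $\psi=(\psi-\psi\circ\pi_i)+\psi\circ\pi_i$, and apply (5) to the first summand and to $x-\pi_i(x)$. This gives

$$
\big|\langle\nabla\psi(x)-\nabla_i\psi(\pi_i(x)),v(x)\rangle\big|\le CL\delta_i^\alpha+2L\delta_i\|\nabla_i\psi(\pi_i(x))\|. \tag{6}
$$

Take the least $i$ with $\delta_i\le2^{-i}\rho$. Then $\pi_i(x)$ is at distance at least $2^{-i}\rho$ from $Y^{i-1}$, and (4) and (6) give the first inequality in (ii).

Finally, let $x\in\Omega$ tend to $y\in Y^i\setminus Y^{i-1}$. By (6), $\langle\nabla\psi(x),v(x)\rangle$ tends to $\langle\nabla_i\psi(y),v(y)\rangle$. This equals $\langle\operatorname{grad}\psi(y),v(y)\rangle$, because $v(y)$ is tangent to the manifold $K^j\setminus K^{j-1}$ through $y$. As $\Omega$ is dense and $y\in K$ is arbitrary, (iii) follows. ∎

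By (i) and (iii), a Lip-stationary point in $\operatorname{int}K$ satisfies $\operatorname{grad}\psi=0$. So $\psi$ takes finitely many values at the Lip-stationary points of any ball. Example 1 shows that this is false for condition (2).

## 4. Analysis of convergence

Apply Section 3 with $\Psi=\{\psi\}$, and fix $h$ with

$$
\frac12<h<\frac1{2-\alpha}.
$$

For $0<\varepsilon\le1$, an *$\varepsilon$-trajectory* is a finite or infinite sequence of points $x_k\in\Omega$ with strictly increasing times $s_k$ such that

$$
x_{k+1}=x_k-\tau_k\nabla\psi(x_k)+e_k,\qquad0\le\tau_k\le\Delta_k:=s_{k+1}-s_k\le\varepsilon,
$$

and, whenever $0<s_l-s_k\le1$,

$$
\|x_{k+1}-x_k\|\le\varepsilon\Delta_k^h,\qquad\Big\|\sum_{i=k}^{l-1}e_i\Big\|\le\varepsilon(s_l-s_k)^h,\qquad\sum_{i=k}^{l-1}(\Delta_i-\tau_i)\le\varepsilon. \tag{7}
$$

Its *polygon* is the piecewise linear curve with value $x_k$ at time $s_k$. We first study these deterministic objects. The next lemma is Young's inequality, with its classical proof.

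**LEMMA 4** *In an $\varepsilon$-trajectory, let $s_l-s_k\le1$ and $\|x_b-x_a\|\le2(s_b-s_a)^h$ for all $k\le a<b\le l$. If $v$ is $L$-Lipschitz on $\{x_k,\dots,x_l\}$, then*

$$
\Big|\langle v(x_k),x_l-x_k\rangle+\sum_{i=k}^{l-1}\tau_i\langle\nabla\psi(x_i),v(x_i)\rangle\Big|\le CL(s_l-s_k)^{2h}+\varepsilon\|v(x_k)\|(s_l-s_k)^h.
$$

*Proof.* Put $w_i:=x_i-\sum_{a=k}^{i-1}e_a$, so that $\|w_b-w_a\|\le3(s_b-s_a)^h$. To indices $k=i_0<\dots<i_m=l$ associate the sum

$$
\sum_a\langle v(x_{i_a}),w_{i_{a+1}}-w_{i_a}\rangle .
$$

If $m\ge2$, the two neighbors of some interior index are at most $2(s_l-s_k)/(m-1)$ apart in time. Deleting that index changes the sum by at most $6L\big(2(s_l-s_k)/(m-1)\big)^{2h}$.

Start with all indices, for which the sum is $-\sum\tau_i\langle\nabla\psi(x_i),v(x_i)\rangle$, and delete until only $\langle v(x_k),w_l-w_k\rangle$ remains. Since $2h>1$, the total change is at most $CL(s_l-s_k)^{2h}$. Now use the second bound in (7). ∎

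The central step is that the hypothesis of Lemma 4 holds automatically. The proof shows that, at the first scale where it could fail, the exponent $h$ improves to $2h>1$, so the trajectory cannot move.

**PROPOSITION 2** *There is $\varepsilon_0\in(0,1]$ such that every $\varepsilon_0$-trajectory satisfies*

$$
\|x_l-x_k\|\le(s_l-s_k)^h\quad\text{whenever }0<s_l-s_k\le\varepsilon_0.
$$

*Proof.* Suppose that the assertion fails for a sequence of values $\varepsilon\to0$. All $o(\cdot)$ terms below refer to this sequence and are uniform in the indices.

For each $\varepsilon$ choose a violating pair with $l-k$ minimal, and discard the indices outside $[k,l]$. Put $T:=s_l-s_k\to0$ and $\rho:=T^h$. Then $\|x_l-x_k\|>\rho$, and every step has length at most $\varepsilon\rho$. By minimality, the hypothesis of Lemma 4 holds. Since $1/h+\alpha>2$,

$$
T\rho^\alpha=o(\rho^2). \tag{8}
$$

Pass to a subsequence along which each ratio $\max_i d_j(\iota(x_i))/\rho$ converges in $[0,\infty]$. Let $j$ be the least index with limit zero. It exists because $d_q=0$ on $B$.

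Some $x_{i^*}$ satisfies $d_{j-1}(\iota(x_{i^*}))\ge2c\rho$. For a small fixed $c_1\in(0,1/2)$ we then have $d_{j-1}\circ\iota\ge c\rho$ on $K\cap(x_{i^*}+c_1\rho\mathbb B)$. Let $I$ be the maximal interval of indices around $i^*$ whose points lie in this ball. The trajectory is not contained in the ball and its steps are $o(\rho)$. Hence

$$
\operatorname{diam}\{x_i\mid i\in I\}\ge c_1\rho/2. \tag{9}
$$

For $i\in I$ choose $z_i\in\Sigma^j$ with $\|z_i-\iota(x_i)\|=o(\rho)$. Color $i$ by a piece of $\Sigma^j$ containing $z_i$. The number $N_0$ of colors is fixed.

Let $a<b$ in $I$ have the same color. Put

$$
u:=(s_b-s_a)/T,\qquad\lambda:=\|x_b-x_a\|/\rho\le2u^h.
$$

Lemma 2, applied to $z_a$ and $z_b$, gives an adapted field $v$ with constant $C\lambda+o(1)$ such that

$$
\|v(x_a)-(x_b-x_a)\|\le\rho\,(C\lambda^2+o(1)).
$$

In particular $\|v(x_i)\|\le C\rho$ for all $i$, so $|\langle\nabla\psi(x_i),v(x_i)\rangle|\le C\rho^\alpha$ by Lemma 3(ii). Apply Lemma 4 between $a$ and $b$, divide by $\rho^2$ and use (8). We obtain

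$$
\lambda^2\le C\lambda^3+C\lambda u^{2h}+o(1)\le C\lambda u^{2h}+o(1),
$$

and therefore $\lambda\le Cu^{2h}+o(1)$.

Now divide $[s_k,s_l]$ into $M$ equal intervals, and group the points $x_i$, $i\in I$, by interval and color. There are at most $N_0M$ groups, each of diameter at most $\rho(CM^{-2h}+o(1))$. Consecutive points are $o(\rho)$ apart, so

$$
\operatorname{diam}\{x_i\mid i\in I\}\le N_0M\rho\,(CM^{-2h}+o(1)).
$$

With (9), this gives $c_1/2\le CN_0M^{1-2h}$ for every $M$. That is impossible, since $2h>1$. ∎

**PROPOSITION 3** *Consider polygons of $\varepsilon$-trajectories, with $\varepsilon\to0$, on a common time interval $[0,T]$. A subsequence converges uniformly to a curve $X$ such that $X$ and $\psi\circ X$ are absolutely continuous and, almost everywhere,*

$$
\dot X=-\operatorname{grad}\psi(X),\qquad(\psi\circ X)'=-\|\operatorname{grad}\psi(X)\|^2. \tag{10}
$$

*Proof.* By Proposition 2 the polygons are uniformly $h$-Hölder, so a subsequence converges uniformly to an $h$-Hölder curve $X$. Let $v$ be adapted with constant $L$. Lemma 3(iii) and the third bound in (7) allow us to pass to the limit in Lemma 4. For $0<b-a<\varepsilon_0$ we get

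$$
\Big|\langle v(X(a)),X(b)-X(a)\rangle+\int_a^b\langle\operatorname{grad}\psi,v\rangle(X(s))\,ds\Big|\le CL(b-a)^{2h}. \tag{11}
$$

We prove, by downward induction on $j$, that the conclusion holds on each compact interval on which $X$ avoids $K^{j-1}$. For $j=n+1$ there is no such interval, and $j=0$ is our assertion.

Let $X$ avoid $K^{j-1}$ on a compact interval $I$, and put $J:=\{s\in I\mid X(s)\in K^j\}$. Then $X(J)$ is a compact subset of the manifold $K^j\setminus K^{j-1}$. Take close times $a<b$ in $J$, and split $X(b)-X(a)$ into its tangential and normal parts at $X(a)$.

The normal part is $O(\|X(b)-X(a)\|^2)=O((b-a)^{2h})$. For the tangential part, use (11) with the fields that Lemma 3(i) provides for unit tangent vectors at $X(a)$. Their constants are bounded uniformly in $a\in J$, so by Lemma 3(ii) and (iii) this part is $O(b-a)$. Thus $X$ and $\psi\circ X$ are Lipschitz on $J$. Dividing by $b-a$ and letting $b\downarrow a$ in $J$ shows that their right derivatives along $J$ are given by (10).

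On a component of $I\setminus J$ with endpoints $a<b$, the induction hypothesis and continuity give

$$
\int_a^b\|\dot X\|^2\,ds=\psi(X(a))-\psi(X(b)).
$$

For all but at most two components, $a$ and $b$ belong to $J$, so the right side is at most $C(b-a)$. The variations of $\psi\circ X$ and, by the Cauchy–Schwarz inequality, of $X$ on such a component are then at most $C(b-a)$.

A continuous function which is Lipschitz on a closed set, and absolutely continuous on the complementary intervals with summable variations, is absolutely continuous. So both functions are absolutely continuous on $I$, and (10) holds almost everywhere. ∎

**PROPOSITION 4** *Let $a<b$. For sufficiently small $\varepsilon$, no $\varepsilon$-trajectory has indices $k<l$ with $\psi(x_k)\le a$ and $\psi(x_l)\ge b$.*

*Proof.* Shrinking $[a,b]$, we may assume that it contains no critical value. Suppose that such trajectories exist with $\varepsilon\to0$, and let $l$ be the first index after $k$ with $\psi(x_l)\ge b$.

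By Proposition 2 there is a fixed $T>0$ such that $\psi$ varies by less than $b-a$ along these polygons in time $T$. Hence $s_l-s_k>T$. Apply Proposition 3 to the shifted intervals $[s_l-T,s_l]$. The limit satisfies $a\le\psi(X)\le b=\psi(X(T))$. But $\psi\circ X$ is strictly decreasing by (10), a contradiction. ∎

*Proof of Theorem 1.* Fix a closed ball $K$. Under either assumption, $\psi$ is $\alpha$-Hölder on $K+2\sigma\mathbb B$ for some $\alpha$ with $\gamma(2-\alpha)\le1$. Choose $h$ as above and $p$ with $2-\alpha<p<1/h$. Put

$$
\eta:=\frac{1-ph}2,\qquad\tau_k:=\frac{t_k}{\max\{1,\|g(x_k)\|\}},\qquad e_k:=-t_k\xi_k,\qquad\Delta_k:=\tau_k+t_k^p.
$$

We first show that these data give $\varepsilon$-trajectories.

For $k\ge1$, conditionally on the previous iterates, $x_k$ is uniform on a ball of radius $\sigma t_{k-1}$. So, almost surely, every such iterate in $K$ lies in $\Omega$ and satisfies $g(x_k)=\nabla\psi(x_k)$. By Lemma 1 and Markov's inequality, for a small $c_0>0$ the event

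$$
G_k:=\{\tau_k\ge c_0t_k^{2-\alpha}\ \text{ or }\ x_k\notin K\}
$$

has conditional probability at least $1/2$. Since $\sum t_k^{2-\alpha}=\infty$, the conditional Borel–Cantelli lemma for bounded nonnegative variables gives $\sum t_k^{2-\alpha}1_{G_k}=\infty$ almost surely. Thus $s_k\to\infty$ if the iterates stay in $K$.

Let $F_k$ be the event that one of the inequalities

$$
\Big\|\sum_{i=k}^{l-1}t_i\xi_i\Big\|\le t_k^\eta\Big(\sum_{i=k}^{l-1}t_i^p\Big)^h,\qquad\sum_{i=k}^{l-1}t_i^p\,(1-3\cdot1_{G_i})\le t_k^{p/2} \tag{12}
$$

fails for some $l>k$.

For the first inequality, group the indices $l$ by the integer $m\ge0$ with $2^mt_k^p\le\sum_{i=k}^{l-1}t_i^p<2^{m+1}t_k^p$. In such a group $\sum_{i=k}^{l-1} t_i^2\le2^{m+1}t_k^2$, while the right side is at least $2^{mh}t_k^{1-\eta}$. Hoeffding's maximal inequality bounds the probability of failure by

$$
2n\sum_{m\ge0}\exp\big(-c\,2^{m(2h-1)}t_k^{-2\eta}\big).
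$$

For the second, note that $(e^u+e^{-2u})/2\le1$ for $0\le u\le1/3$. Divide the left side by $3t_k^p$ and exponentiate. The result is a supermartingale in $l$, so failure has probability at most $\exp(-t_k^{-p/2}/3)$.

It follows that $\sum_{k\ge1}\mathbb P(F_k)$ is finite, and that it tends to zero as $t_0\to0$.

Suppose that no $F_k$ with $k\ge k_0\ge1$ occurs. Along any run of iterates in $K$ with indices at least $k_0$ we then have $\Delta_k\le2t_k$ and

$$
\|x_{k+1}-x_k\|\le(1+\sigma)t_k^{2\eta}\Delta_k^h,\qquad\sum_{i=k}^{l-1}(\Delta_i-\tau_i)\le t_k^{p/2}+\frac3{c_0}\,t_k^{p+\alpha-2}\sum_{i=k}^{l-1}\tau_i.
$$

Together with the first inequality in (12), this shows that the run is an $\varepsilon$-trajectory, where $\varepsilon\to0$ as $t_{k_0}\to0$.

Statement (b) follows from Proposition 4 with $k_0=1$, since $\psi(x_1)\le\psi(x_0)+\delta/2$ for small $t_0$.

For (a), it suffices to consider countably many balls, so assume that all iterates lie in $K$. Almost surely only finitely many $F_k$ occur. Hence, for each $\varepsilon$, some tail of the sequence is an $\varepsilon$-trajectory. Proposition 4 excludes $\liminf\psi(x_k)<\limsup\psi(x_k)$, so the values converge.

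Let $x_{k_\nu}\to\hat x$, and fix $0<T<\varepsilon_0$. Apply Proposition 3 to the shifted intervals $[s_{k_\nu},s_{k_\nu}+T]$. The function $\psi\circ X$ is constant, so $X\equiv\hat x$ by (10).

Suppose that $v$ is an $L$-Lipschitz descent field at $\hat x$. By continuity, $\langle\nabla\psi,v\rangle\le-1$ at all points of $\Omega$ near $\hat x$. Passing to the limit in Lemma 4 gives $T\le CLT^{2h}$, which is false for small $T$. So $\hat x$ is Lip-stationary. ∎

**REMARK 1** For almost every $a\in\mathbb R^n$, bounded iterates of (3) for $\psi+\langle a,\cdot\rangle$ converge almost surely. Indeed, by Lemma 3, at a Lip-stationary point $x\in\operatorname{int}K$ of this function the vector $a+\operatorname{grad}\psi(x)$ is normal to the manifold $K^j\setminus K^{j-1}$ through $x$. Such pairs $(x,a)$ form a globally subanalytic set of dimension $n$, so almost every $a$ admits only finitely many $x$. The cluster set is connected, because the steps tend to zero.

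## 5. Exact penalization under the weakened ImP-hypothesis

We return to (1) under the following assumption.

**(H)** The map $S:\mathbb R^n\to\mathbb R^m$ is single-valued. Both $S$ and $f$ are continuous and subanalytic. The sets $\omega$ and $\Xi$ are closed and subanalytic, $\omega$ is bounded, and $A:=\omega\cap S^{-1}(\Xi)$ is nonempty.

If $S$ is given only on $\omega$ and $\omega$ is convex, one may compose it with the projection onto $\omega$. For a rational $\beta\in(0,1]$ and $R>0$ put

$$
r(x):=d_\omega(x)+d_\Xi(S(x)),\qquad\psi:=\theta+R\,r^\beta. \tag{13}
$$

Fractional penalties of this kind are known to be exact without constraint qualifications, see Warga (1992) and Luo, Pang and Ralph (1996). They are in general not Lipschitz even when $S$ is, but Theorem 1 applies to them.

We call $\hat x\in A$ *Lip-stationary for (1)* if $\theta$ has no descent field $v$ at $\hat x$ such that, for some constant $C$,

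$$
\langle\nabla r,v\rangle\le Cr\quad\text{almost everywhere near }\hat x. \tag{14}
$$

This condition does not involve $\beta$ or $R$. Suppose, for instance, that $f$ and $S$ are locally Lipschitz and that $\omega$ and $\Xi$ are convex. Then the condition excludes every direction $d$ with

$$
\max_{\zeta\in\bar\partial\theta(\hat x)}\langle\zeta,d\rangle<0,\qquad d\in\operatorname{int}T_\omega(\hat x),\qquad\bar\partial S(\hat x)d\subset\operatorname{int}T_\Xi(S(\hat x)),
$$

where $T$ denotes the tangent cone and $\bar\partial S$ the generalized Jacobian. Indeed, a multiple of $d$ would be a descent field satisfying (14) with $C=0$. In this case we thus recover a Fritz John condition of Clarke type.

**THEOREM 2** *Let (H) hold.*

*(a) Every local minimizer of $\theta$ on $A$ is Lip-stationary for (1), and $\theta$ takes finitely many values at the points that are Lip-stationary for (1).*

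*(b) There is $\beta_0\in(0,1]$ such that, for every rational $\beta\in(0,\beta_0]$ and all sufficiently large $R$, the following holds. Apply (3) to (13) with $0<\gamma\le1/2$ and $x_0\in A$. Then, with probability tending to one as $t_0\to0$, the iterates are bounded, $\theta(x_k)$ converges, and every cluster point is feasible and Lip-stationary for (1).*

*Proof.* Choose a closed ball $K\supset\omega+(3+\sigma)\mathbb B$, and apply Section 3 with $\Psi=\{\theta,r\}$.

(a) Let $v$ be a descent field of $\theta$ at $\hat x\in A$ satisfying (14). Apply the averaging argument of Proposition 1 to both $\theta$ and $r$. Along the integral curve of $v$ from $\hat x$, the function $\theta$ decreases strictly, while $r$ remains zero by Gronwall's inequality. So $\hat x$ is not a local minimizer on $A$.

By Lemma 3(ii), all adapted fields satisfy (14). By Lemma 3(i) and (iii), a point that is Lip-stationary for (1) therefore has $\operatorname{grad}\theta=0$. There are only finitely many critical values.

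(b) We first find $\beta_0,r_0\in(0,1]$ and $C_0$ such that, for $x\in K$ and $\mu\in\mathbb R$,

$$
\operatorname{grad}\theta(x)+\mu\operatorname{grad}r(x)=0,\quad0<r(x)<r_0\quad\Longrightarrow\quad|\mu|\le C_0\,r(x)^{\beta_0-1}. \tag{15}
$$

We may assume that solutions $(x,\mu)$ with $r(x)=u$ exist for all small $u>0$, since otherwise they exist for no small $u>0$. Let $m(u)\in[0,\infty]$ be the supremum of $|\mu|$ over them. Choose subanalytically a solution $(x(u),\mu(u))$ with $|\mu(u)|\ge\min\{m(u)/2,1/u\}$.

For small $u$, the curve $x(u)$ is $C^1$ and lies in one manifold $K^j\setminus K^{j-1}$. Hence

$$
\frac d{du}\theta(x(u))=-\mu(u)\frac d{du}r(x(u))=-\mu(u).
$$

The function $\theta(x(u))$ is bounded and subanalytic, so its Puiseux expansion gives $|\mu(u)|\le Cu^{\beta_0-1}$ for some $\beta_0\in(0,1]$. This bound is less than $1/u$ for small $u$, and (15) follows.

Let $\beta\le\beta_0$, and take $R$ so large that

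$$
R\beta>C_0,\qquad\min_K\theta+Rr_0^\beta>\max_A\theta+1.
$$

By Theorem 1(b), with probability tending to one we have $\psi(x_k)<\theta(x_0)+1$ as long as the iterates remain in $K$. This inequality forces $r(x_k)<r_0\le1$, which keeps the next iterate in $K$. So all iterates lie in $K$.

By Theorem 1(a), $\psi(x_k)$ converges and every cluster point $\hat x$ is Lip-stationary for $\psi$. Also $\psi(\hat x)\le\theta(x_0)+1$, so $r(\hat x)<r_0$ and $\hat x\in\operatorname{int}K$.

Suppose that $r(\hat x)>0$. Lemma 3(i) and (iii) then give $\operatorname{grad}\theta(\hat x)+\mu\operatorname{grad}r(\hat x)=0$ with $\mu=R\beta\,r(\hat x)^{\beta-1}$. This contradicts (15). Thus all cluster points are feasible, $r(x_k)\to0$, and $\theta(x_k)$ converges.

Finally, let $v$ be a descent field of $\theta$ at $\hat x$ satisfying (14). The boundary of $A$ is a null set, so almost everywhere near $\hat x$

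$$
\langle\nabla\psi,v\rangle\le-1+CR\beta\,r^\beta\le-1/2.
$$

Then $2v$ is a descent field of $\psi$, a contradiction. ∎

**REMARK 2** Let $f$ be $C^1$, and let $\omega$ and $\Xi$ be convex. When $S(x)\in\operatorname{bd}\Xi$, Outrata and Červinka (2009) omit the contribution of the state penalty, which can produce a false subgradient. In (3) this is harmless. The map $S$ is smooth on an open set of full measure, where its coderivative is the transposed Jacobian, and the boundary of $S^{-1}(\Xi)$ is a null set. So the oracle obtained by the chain rule, with this omission, equals $\nabla\psi$ almost everywhere.

## Conclusion

For subanalytic objectives, continuity is enough for the noisy clipped subgradient method: almost surely, bounded runs have convergent values and Lip-stationary cluster points. The Hölder exponent determines how fast the steps may decay. Under (H), this gives an implicit programming method that needs neither a Lipschitz solution map nor calmness of the state constraints.

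We have not proved a rate of convergence, and convergence of the whole sequence is shown only for generic linear perturbations. The stationarity obtained is of Clarke type, and we do not claim Mordukhovich stationarity.
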